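# A Short Convergence Proof for RelaySGD on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning, differences between the workers' data can slow down training. The RelaySGD algorithm of Vogels et al. averages delayed models uniformly, and its convergence rate does not depend on these differences. We give a short, self-contained proof of this theorem. We add the gradient noise that is still travelling through the network to the average model, so that the resulting sequence sees only fresh noise. One descent inequality then covers convex and non-convex objectives, and it contains a negative term that cancels the consensus error. The argument also repairs an independence step in the original proof and improves the lower-order terms of the rate.

## 1 Introduction

Decentralized learning lets workers train a shared model while each of them communicates with only a few neighbors. With gossip averaging, a worker gives more weight to nearby workers than to distant ones. When the data is heterogeneous, this imbalance pulls the local models apart.

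Vogels et al. [1] proposed RelaySGD to remove the imbalance. Models are relayed along a spanning tree, and each worker averages exactly one delayed model from every worker. Their main theorem states that RelaySGD has the same leading term as centralized mini-batch SGD, with no dependence on heterogeneity in any term.

The original analysis takes about eighteen pages. It develops a Perron–Frobenius theorem for an augmented mixing matrix. It then derives noise bounds, a descent lemma and a recursion for the consensus distance twice, once for convex and once for non-convex objectives.

We prove the theorem from three observations. First, the noise in transit has mean zero and small variance, whatever the heterogeneity. Adding it to the average model removes the delay from the noise. Second, the averaged gradient that a worker receives satisfies the same inequality in the convex and non-convex cases. Applying this inequality to each worker separately gains the mean squared norm of these gradients. Third, this mean squared norm is the quantity that drives the consensus error. The two cancel when we sum over time, so there is no recursion to solve.

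The complete proof is in Appendices A.1–A.3. Appendices A.4 and B are not needed for it. They recover the strongly convex case and the finer constants from the appendix of [1].

## 2 Related work

The closest work is [1], which contains the only earlier proof that we know of. It follows the descent-and-consensus framework of Koloskova et al. [2] and represents delays by an augmented graph, as in Nedić and Ozdaglar [3]. We keep this representation. We also keep the key lemma of [1], because it defines a constant in the theorem. We reprove that lemma by Doeblin's classical argument and, like [1], finish with Gelfand's formula.

Writing the consensus error as a sum over past updates is standard [4], and our cancellation is a form of the small-gain argument [5]. You and Pu [6] use such sums to analyze a different algorithm on trees.

Virtual iterates are a common tool for delayed SGD [7, 8, 9]. They usually include whole pending gradients, and their distance to the true iterate then depends on heterogeneity [9, Appendix E]. Ours includes only the pending noise. This is an instance of Gordin's decomposition into a martingale and a telescoping sum [10], familiar in stochastic approximation as the Poisson equation method. A noise-cancelling correction also appears in recent work on asynchronous SGD [11].

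Wang et al. [12] point out that delayed noise is correlated with the current iterate and that several analyses overlook this. For their asynchronous method, they condition on an older iterate, and the maximum delay enters the leading term. Finally, treating a gradient at a shifted point as an inexact gradient is an idea found in Devolder et al. [13].

## 3 Method

**Setup.** There are $n$ workers, who jointly minimize

$$f(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad f_j(x)=\mathbb E_{\xi\sim\mathcal D_j}F_j(x,\xi),\qquad x\in\mathbb R^d.$$

We assume that $f^\star=\inf f$ is finite. In the convex case, $x^\star$ denotes a minimizer.

**RelaySGD.** Let $\tau_{ij}$ be the number of hops between workers $i$ and $j$, and let $\tau=\max_{ij}\tau_{ij}$. The theorem of [1] concerns the recursion

$$x_i^{(t+1)}=\frac1n\sum_{j=1}^n\Big(x_j^{(t-\tau_{ij})}-\gamma\nabla F_j\big(x_j^{(t-\tau_{ij})},\xi_j^{(t-\tau_{ij})}\big)\Big),\qquad t\ge0,\tag{RelaySGD}$$

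with learning rate $\gamma$ and independent samples $\xi_j^{(s)}\sim\mathcal D_j$. Outside Appendix B, we use only that the delays are nonnegative integers with $\tau_{ii}=0$.

**Initialization.** We set $x_j^{(s)}=x^{(0)}$ for $-\tau\le s\le0$, and samples are drawn at these times too. Every update therefore contains one stochastic gradient from each worker, which is what the proofs in [1] use. The displayed definition of the gradient matrix in [1] has $x^{(0)}$ in place of the gradients at negative times. We read this as a misprint, for the reason given in Appendix C.

## 4 Theoretical analysis

Stack the recent models in a matrix $Y^{(t)}$ whose row $(j,\ell)$ is $x_j^{(t-\ell)}$, for $1\le j\le n$ and $0\le\ell\le\tau$. We call $\ell$ the *level* of the row. The mixing matrix $W$ of [1] is the row-stochastic matrix given by

$$(WX)_{(i,0)}=\frac1n\sum_j X_{(j,\tau_{ij})},\qquad (WX)_{(i,\ell)}=X_{(i,\ell-1)}\quad(\ell\ge1).$$

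Let $U^{(t)}$ vanish outside level $0$, and let its row $(i,0)$ be $u_i^{(t)}=\frac1n\sum_j\nabla F_j(x_j^{(t-\tau_{ij})},\xi_j^{(t-\tau_{ij})})$. Then RelaySGD reads

$$Y^{(t+1)}=WY^{(t)}-\gamma U^{(t)}.\tag{1}$$

Let $\pi$ be the stationary distribution of $W$, given explicitly in Appendix A.2. Put $\Pi=\mathbf 1\pi^\top$ and $\bar x^{(t)}=\pi^\top Y^{(t)}$. Order the eigenvalues of $W$ by decreasing modulus, with $\lambda_2=0$ if $n=1$.

**Lemma 1 (Key lemma).** *The number $p=\frac12(1-|\lambda_2(W)|)$ is positive, and some integer $m\ge1$ satisfies*

$$\|W^my-\Pi y\|\le(1-p)^m\|y-\Pi y\|\qquad\text{for all vectors }y.$$

This is equivalent to the matrix form in [1]. We fix any such $m$ and, following [1], call $\rho=p/m$ the *effective spectral gap*.

**Assumption A ($L$-smoothness).** Each $\nabla f_j$ is $L$-Lipschitz, with $L>0$.

**Assumption B (Bounded noise).** For all $j$ and $x$, the stochastic gradient $\nabla F_j(x,\xi)$ has mean $\nabla f_j(x)$, and $\mathbb E\|\nabla F_j(x,\xi)-\nabla f_j(x)\|^2\le\bar\sigma^2$.

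**Assumption C ($\mu$-convexity).** Each $f_j-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\ge0$.

**Theorem 1 (RelaySGD).** *Let $C=2(\tau+1)/\rho$. For every $\varepsilon>0$ and each case below, there is a constant learning rate with the stated guarantee.*

**(Convex:)** *Under Assumptions A, B and C, we have $\frac1{T+1}\sum_{t=0}^T\mathbb E f(\bar x^{(t)})-f^\star\le\varepsilon$ after*

$$\mathcal O\left(\frac{\bar\sigma^2}{n\varepsilon^2}+\frac{C\sqrt L\,\bar\sigma}{\sqrt n\,\varepsilon^{3/2}}+\frac{CL}{\varepsilon}\right)\|x^{(0)}-x^\star\|^2$$

*iterations.*

**(Non-convex:)** *Under Assumptions A and B, we have $\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\varepsilon$ after*

$$\mathcal O\left(\frac{\bar\sigma^2}{n\varepsilon^2}+\frac{C\bar\sigma}{\sqrt n\,\varepsilon^{3/2}}+\frac{C}{\varepsilon}\right)L\big(f(x^{(0)})-f^\star\big)$$

*iterations. The implied constants are absolute.*

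This implies the main theorem of [1]. That theorem has $C=\mathcal O(\tau^{3/2}/\rho)$, lacks the factor $1/\sqrt n$ in the middle terms, and assumes smoothness of every $F_j(\cdot,\xi)$.

**Remark.** The descent lemmas in [1] treat the noise in $U^{(t)}$ as having mean zero given $\bar x^{(t)}$. Part of that noise has already entered $\bar x^{(t)}$, so the cross term does not vanish in general (Appendix C). Our virtual iterate accounts for this term.

## 5 Conclusion

The convergence of RelaySGD follows from one descent inequality and one bound on the consensus distance. Heterogeneity never appears, because local gradients enter both only through uniform averages over all workers. Only the noise needs a correction for the delays, and this correction does not change the order of the leading term.

## A Convergence Analysis of RelaySGD

Section A.1 fixes the notation. Section A.2 proves the key lemma and one inequality for delayed gradients. Section A.3 proves Theorem 1, and Section A.4 treats strongly convex objectives.

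### A.1 Notation

Set

$$\kappa=1+\frac1{n^2}\sum_{i,j}\tau_{ij}\le\tau+1,\qquad \eta=\frac\gamma\kappa,\qquad v=\frac{\bar\sigma^2}n.$$

To treat both cases together, we define a potential $\Phi$, an error $e$ and a target $\theta$:

$$\begin{array}{llll}
\text{convex:}&\Phi(x)=\frac L2\|x-x^\star\|^2,& e(x)=L(f(x)-f^\star),&\theta=L\varepsilon;\\[2pt]
\text{non-convex:}&\Phi(x)=f(x)-f^\star,& e(x)=\frac12\|\nabla f(x)\|^2,&\theta=\varepsilon/2.
\end{array}$$

In both cases $\Phi$ is $L$-smooth, and smoothness of $f$ gives $0\le e\le L\Phi$. Our goal is to bound the time average of $e_t=\mathbb E\,e(\bar x^{(t)})$ by $\theta$.

Write $\delta_j^{(s)}=\nabla F_j(x_j^{(s)},\xi_j^{(s)})-\nabla f_j(x_j^{(s)})$ for the noise. Given the samples before time $s$, the vectors $\delta_1^{(s)},\dots,\delta_n^{(s)}$ are independent and have mean zero. Hence all the $\delta_j^{(s)}$ are pairwise orthogonal in mean square, with second moments at most $\bar\sigma^2$. Split the updates as

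$$u_i^{(t)}=h_i^{(t)}+\frac1n\sum_j\delta_j^{(t-\tau_{ij})},\qquad h_i^{(t)}=\frac1n\sum_j\nabla f_j\big(x_j^{(t-\tau_{ij})}\big).$$

A bar over $u$, $h$ or $\delta$ denotes the average over workers. Finally, define the gradient size and the consensus distance by

$$H_t=\frac1n\sum_i\mathbb E\|h_i^{(t)}\|^2,\qquad D_t=\frac1{n^2}\sum_{i,j}\mathbb E\big\|x_j^{(t-\tau_{ij})}-\bar x^{(t)}\big\|^2.$$

These are finite by Assumptions A and B and induction on $t$.

### A.2 Technical Preliminaries

#### A.2.1 Properties of $W$

The stationary distribution is

$$\pi_{(j,\ell)}=\frac{\#\{i:\tau_{ij}\ge\ell\}}{\kappa n^2}.$$

Indeed, these entries sum to $1$ and equal $1/(\kappa n)$ on level $0$. With $\pi_{(j,\tau+1)}=0$, we get

$$(\pi^\top W)_{(j,\ell)}=\pi_{(j,\ell+1)}+\frac{\#\{i:\tau_{ij}=\ell\}}{\kappa n^2}=\pi_{(j,\ell)}.$$

Thus $W\Pi=\Pi W=\Pi^2=\Pi$, and (1) gives

$$\bar x^{(t+1)}=\bar x^{(t)}-\eta\,\bar u^{(t)}.\tag{2}$$

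*Proof of Lemma 1.* View $W$ as a Markov chain. From any state $(j,\ell)$, it can pass through $(j,0)$ and $(1,\tau_{j1})$ to $(1,0)$ in at most $2\tau+1$ steps. It can then stay there, because $\tau_{11}=0$. So $W^{2\tau+1}$ has a column whose entries are all at least some $\alpha>0$.

Multiplication by $W^{2\tau+1}$ therefore shrinks $\max y-\min y$ by the factor $1-\alpha$, and multiplication by $W$ never increases it. Since $\pi^\top W^ky=\pi^\top y$, it follows that $(W-\Pi)^k=W^k-\Pi\to0$.

The matrix $A=W-\Pi$ vanishes on $\mathbf 1$ and agrees with $W$ on the invariant complement $\{y:\pi^\top y=0\}$. Its spectral radius is therefore $|\lambda_2|<1$. By Gelfand's formula, $\|A^k\|^{1/k}\to|\lambda_2|<1-p$. Choose $m$ with $\|A^m\|\le(1-p)^m$ and apply $A^m$ to $y-\Pi y$. ∎

#### A.2.2 An inequality for delayed gradients

**Lemma 2.** *For any points $y,y_1,\dots,y_n\in\mathbb R^d$, the vector $h=\frac1n\sum_j\nabla f_j(y_j)$ satisfies*

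$$\langle\nabla\Phi(y),h\rangle\ge e(y)+\frac12\|h\|^2-\frac{L^2}{2n}\sum_j\|y_j-y\|^2.$$

*Proof.* In the non-convex case,

$$2\langle\nabla f(y),h\rangle=\|\nabla f(y)\|^2+\|h\|^2-\|h-\nabla f(y)\|^2,$$

and $\|h-\nabla f(y)\|^2\le\frac{L^2}n\sum_j\|y_j-y\|^2$.

In the convex case, add the two standard inequalities for smooth convex functions [14, Theorem 2.1.5]:

$$\begin{aligned}
\langle\nabla f_j(y_j),y-y_j\rangle&\ge f_j(y)-f_j(y_j)-\tfrac L2\|y-y_j\|^2,\\
\langle\nabla f_j(y_j),y_j-x^\star\rangle&\ge f_j(y_j)-f_j(x^\star)+\tfrac1{2L}\|\nabla f_j(y_j)-\nabla f_j(x^\star)\|^2.
\end{aligned}$$

Average over $j$ and multiply by $L$. The vectors $\nabla f_j(y_j)-\nabla f_j(x^\star)$ have average $h$, so their mean squared norm is at least $\|h\|^2$. ∎

### A.3 Proof of Theorem 1 in the convex and non-convex cases

Define the noise in transit and the virtual iterate by

$$r^{(t)}=\frac1{n^2}\sum_{i,j}\ \sum_{s=t-\tau_{ij}}^{t-1}\delta_j^{(s)},\qquad z^{(t)}=\bar x^{(t)}-\eta\,r^{(t)},$$

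and let $\phi_t=\mathbb E\,\Phi(z^{(t)})$. The vector $r^{(t)}$ combines at most $n\tau$ distinct noise vectors, with coefficients in $[0,1/n]$. By orthogonality,

$$\mathbb E\|r^{(t)}\|^2\le\tau v.\tag{3}$$

Moreover, $r^{(t+1)}-r^{(t)}=\bar\delta^{(t)}-\frac1{n^2}\sum_{i,j}\delta_j^{(t-\tau_{ij})}$. The last sum cancels the delayed noise in (2), which leaves

$$z^{(t+1)}=z^{(t)}-\eta\big(\bar h^{(t)}+\bar\delta^{(t)}\big).\tag{4}$$

**Lemma 3 (Descent lemma).** *If $L\eta(\tau+1)\le\frac14$, then $\phi_0\le\Phi(x^{(0)})+\eta v$ and*

$$e_t+\frac18H_t\le\frac{\phi_t-\phi_{t+1}}\eta+\frac{L^2}2D_t+L\eta v.$$

*Proof.* The first claim follows from smoothness, (3) and $\mathbb E\,r^{(0)}=0$.

Both $z^{(t)}$ and $\bar h^{(t)}$ are determined by the samples before time $t$, and $\bar\delta^{(t)}$ has mean zero given these samples. Also, $\mathbb E\|\bar h^{(t)}\|^2\le H_t$ and $\mathbb E\|\bar\delta^{(t)}\|^2\le v$. By (4) and smoothness,

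$$\phi_{t+1}\le\phi_t-\eta\,\mathbb E\langle\nabla\Phi(z^{(t)}),\bar h^{(t)}\rangle+\frac{L\eta^2}2(H_t+v).$$

Replacing $z^{(t)}$ by $\bar x^{(t)}$ changes the inner product by at most

$$L\eta\|r^{(t)}\|\,\|\bar h^{(t)}\|\le L^2\eta^2\|r^{(t)}\|^2+\tfrac14\|\bar h^{(t)}\|^2.$$

Now apply Lemma 2 with $y=\bar x^{(t)}$ to each $h_i^{(t)}$, and average over $i$. With (3), this gives

$$\mathbb E\langle\nabla\Phi(z^{(t)}),\bar h^{(t)}\rangle\ge e_t+\frac14H_t-\frac{L^2}2D_t-L^2\eta^2\tau v.$$

Substitute this bound, and use $L\eta\le\frac14$ and $L\eta\tau\le\frac14$. ∎

**Lemma 4 (Consensus distance).** *Let $a_k=2(\tau+1)(1-p)^{\lfloor k/m\rfloor}$, so that $\sum_{k\ge0}a_k=C$. Then*

$$D_t\le2\eta^2C\sum_{k=0}^{t-1}a_k\,(H_{t-1-k}+v).$$

*Proof.* All rows of $Y^{(0)}$ are equal, so unrolling (1) gives

$$Y^{(t)}-\Pi Y^{(t)}=-\eta\kappa\sum_{k=0}^{t-1}(W^k-\Pi)U^{(t-1-k)}.\tag{5}$$

We measure this in the seminorm

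$$\|X\|_\pi^2=\kappa\sum_{j,\ell}\pi_{(j,\ell)}\|X_{(j,\ell)}\|^2=\frac1{n^2}\sum_{i,j}\sum_{\ell\le\tau_{ij}}\|X_{(j,\ell)}\|^2.$$

The second expression shows that $D_t\le\mathbb E\|Y^{(t)}-\Pi Y^{(t)}\|_\pi^2$. Jensen's inequality and $\pi^\top W=\pi^\top$ give $\|WX\|_\pi\le\|X\|_\pi$. We also have $\|X\|_\pi\le\|X\|_F/\sqrt n$.

Let $U$ be one of the update matrices. Then $\Pi U$ has $n(\tau+1)$ rows equal to $\bar u/\kappa$, so $\kappa\|\Pi U\|_F\le\sqrt{\tau+1}\,\|U\|_F$. Put $b=\lfloor k/m\rfloor$ and write $W^k-\Pi=W^{k-bm}(W^{bm}-\Pi)$. Applying Lemma 1 $b$ times to each column, we obtain

$$\kappa\|(W^k-\Pi)U\|_\pi\le\kappa(1-p)^{bm}\frac{\|U-\Pi U\|_F}{\sqrt n}\le\big(\kappa+\sqrt{\tau+1}\big)(1-p)^{bm}\frac{\|U\|_F}{\sqrt n}.\tag{6}$$

The right side is at most $a_k\|U\|_F/\sqrt n$. By (5), the triangle inequality and Cauchy–Schwarz,

$$D_t\le\eta^2C\sum_{k=0}^{t-1}a_k\,\frac1n\mathbb E\|U^{(t-1-k)}\|_F^2.$$

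Finally, orthogonality of the noise gives $\frac1n\mathbb E\|U^{(s)}\|_F^2\le2(H_s+v)$. ∎

*Proof of Theorem 1.* If $L\Phi(x^{(0)})\le\theta$, then $e_0\le\theta$ and no iteration is needed. Otherwise, choose $\gamma=\kappa\eta$ by

$$\frac1{L\eta}=4\left(\frac v\theta+C\sqrt{\frac v\theta}+C\right).\tag{7}$$

Then $L\eta C\le\frac14$, so Lemma 3 applies. Summing Lemma 4 over time gives

$$\frac{L^2}2\sum_{t=0}^TD_t\le(L\eta C)^2\sum_{t=0}^T(H_t+v).$$

Now sum Lemma 3. Since $(L\eta C)^2\le\frac18$, the terms in $H_t$ on the left absorb those on the right. As $\phi_{T+1}\ge0$, we are left with

$$\frac1{T+1}\sum_{t=0}^Te_t\le\frac{\phi_0}{\eta(T+1)}+L\eta v+(L\eta C)^2v.$$

By (7), each of the last two terms is at most $\theta/4$. In particular, $\phi_0\le\Phi(x^{(0)})+\theta/(4L)\le2\Phi(x^{(0)})$. The right side is therefore at most $\theta$ once

$$T+1\ge\frac{4\Phi(x^{(0)})}{\eta\theta}=16\,L\Phi(x^{(0)})\left(\frac v{\theta^2}+\frac{C\sqrt v}{\theta^{3/2}}+\frac C\theta\right).$$

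Substituting the two choices of $\Phi$ and $\theta$ gives both claims. ∎

### A.4 The strongly convex case

The same lemmas give a strongly convex rate, with the weights used in [1].

**Theorem 2.** *Let Assumptions A, B and C hold with $\mu>0$. Put $q=1-\mu\eta/2$, $w_t=q^{-(t+1)}$ and $S_T=\sum_{t=0}^Tw_t$. For every $\varepsilon>0$, some constant learning rate gives*

$$\frac1{S_T}\sum_{t=0}^Tw_t\big(\mathbb Ef(\bar x^{(t)})-f^\star\big)+\mu\,\mathbb E\|\bar x^{(T+1)}-x^\star\|^2\le\varepsilon$$

*after*

$$\tilde{\mathcal O}\left(\frac{\bar\sigma^2}{\mu n\varepsilon}+\frac{C\sqrt L\,\bar\sigma}{\mu\sqrt{n\varepsilon}}+\frac{CL}\mu\right)$$

*iterations, where $\tilde{\mathcal O}$ hides a logarithmic factor.*

*Proof.* Use the convex choice of $\Phi$ and $e$, and the step size (7) with $\theta=L\varepsilon/13$. By (3) and $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$,

$$\phi_t\le\tfrac32\mathbb E\,\Phi(\bar x^{(t)})+\eta v,\qquad\mathbb E\,\Phi(\bar x^{(t)})\le\tfrac32\phi_t+\eta v.\tag{8}$$

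Strong convexity gives $\mu\Phi\le e$ and $\mu\le L$, so $\frac\mu2\phi_t\le\frac34e_t+L\eta v$. Adding this to Lemma 3 yields

$$\frac14e_t+\frac18H_t\le\frac{q\phi_t-\phi_{t+1}}\eta+\frac{L^2}2D_t+2L\eta v.\tag{9}$$

We have $q\ge1-\rho/8$, and hence $q^m\ge1-p/2$. Therefore

$$\sum_{k\ge0}a_kq^{-(k+1)}\le2(\tau+1)m\sum_{b\ge0}\frac{(1-p)^b}{(1-p/2)^{b+1}}=2C.$$

Lemma 4 now gives $\sum_{t\le T}w_tD_t\le4\eta^2C^2\sum_{t\le T}w_t(H_t+v)$. Sum (9) with weights $w_t/S_T$. The terms in $H_t$ are absorbed again, since $2(L\eta C)^2\le\frac18$. Using $w_T\le S_T\le2w_T/(\mu\eta)$, we get

$$\frac1{4S_T}\sum_{t=0}^Tw_te_t+\frac\mu2\phi_{T+1}\le\frac{\phi_0}\eta\,q^{T+1}+\theta.$$

The right side is at most $2\theta$ once $T+1\ge\frac2{\mu\eta}\log\frac{\Phi(x^{(0)})+\eta v}{\eta\theta}$. By (7), this is the claimed number of iterations. By (8), $L\mu\,\mathbb E\|\bar x^{(T+1)}-x^\star\|^2\le3\mu\phi_{T+1}+\theta$. The quantity in the theorem is thus at most $(6\cdot2\theta+\theta)/L=\varepsilon$. ∎

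## B Finer network constants

The appendix of [1] also states its rates in terms of a constant $C_1\ge1$ and a second constant, which equals $C_0=C_1\kappa/\sqrt{\tau+1}$ in our notation. Its middle terms have the network factor $C_0m/\sqrt p$. Its last terms have the factor $C_1m/p$ in the non-convex case and $\sqrt n\,C_0m/p$ in the convex case. The strongly convex bound derived in its Section A.5 has $C_1\kappa m/p$ in both places.

A sharper estimate of the sum (5) recovers all of these. In this section, $n\ge2$ and the delays are hop distances, so $\tau_{ij}=\tau_{ji}$ and $\tau+1\le n$.

**Lemma 5.** *We have $m\ge\tau+1$. Moreover, if $1-\rho/8\le q\le1$ and $w_t=q^{-(t+1)}$, then*

$$\sum_{t=0}^Tw_tD_t\le\mathcal O(\eta^2)\sum_{t=0}^Tw_t\left(\frac{m^2}{p^2}H_t+\frac{\kappa^2m^2}p\,v\right).$$

*Proof.* Suppose that $m\le\tau$, and take $y\ne0$ supported on level $0$ with sum zero. Then $\Pi y=0$, while level $m$ of $W^my$ is a copy of level $0$ of $y$. This contradicts Lemma 1.

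Let $\chi$ be the indicator vector of level $0$, and let $\nu^\top=\frac1n\chi^\top W$. Define

$$\|X\|_\nu^2=\sum_{j,\ell}\nu_{(j,\ell)}\|X_{(j,\ell)}\|^2=\frac1{n^2}\sum_{i,j}\|X_{(j,\tau_{ij})}\|^2\le\|X\|_\pi^2.$$

Then $D_t=\mathbb E\|Y^{(t)}-\Pi Y^{(t)}\|_\nu^2$. We split (5) into four sums and bound the contribution of each to $\eta^{-2}\sum_tw_tD_t$. Put $U^{(s)}=0$ for $s<0$.

**Lags $k<m$.** We use a Wald-type identity and Schur's test. The vector $\psi_{(i,\ell)}=\ell+\frac1n\sum_j\tau_{ij}$ has entries in $[0,2\tau]$ and satisfies $W\psi-\psi=\kappa\chi-\mathbf 1$. Telescoping gives the entrywise bound

$$\kappa\sum_{k=0}^mW^k\chi=(m+1)\mathbf 1+W^{m+1}\psi-\psi\le3m\,\mathbf 1.\tag{10}$$

By (10) and Cauchy–Schwarz in each row,

$$\Big\|\kappa\sum_{k<m}W^kU^{(t-1-k)}\Big\|_\nu^2\le\frac{3m}n\sum_{k<m}\sum_j\kappa\,(\chi^\top W^{k+1})_{(j,0)}\,\|u_j^{(t-1-k)}\|^2.$$

The level-$0$ block of $W^k$ is symmetric. Indeed, its $(i,j)$ entry is the sum of $n^{-b}$ over all sequences $i=j_0,\dots,j_b=j$ with $\sum_{s=1}^b(1+\tau_{j_{s-1}j_s})=k$, and these sequences can be reversed. So (10) also gives $\sum_{k<m}\kappa(\chi^\top W^{k+1})_{(j,0)}\le3m$.

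Since $q^{-m}\le2$, this sum contributes $\mathcal O(m^2)\sum_tw_t(H_t+v)$. The same bound holds for $\kappa\sum_{k<m}\Pi U^{(t-1-k)}$, because $\|\kappa\Pi U\|_\nu=\|\bar u\|$.

**Lags $k\ge m$.** Put $\beta=\kappa+\sqrt{\tau+1}$, so that $\beta\le2m$ and $\beta\le2\kappa\sqrt m$. Since $m\lfloor k/m\rfloor\ge k/2$, inequality (6) gives

$$\kappa\|(W^k-\Pi)U\|_\nu\le\beta(1-p)^{k/2}\,\frac{\|U\|_F}{\sqrt n}$$

for any $U$ supported on level $0$. Split each update into its gradient part $h_i^{(s)}$ and its noise part. We have $\sum_k(1-p)^{k/2}q^{-(k+1)}\le3/p$. By Cauchy–Schwarz, the gradient parts contribute at most $9\beta^2p^{-2}\sum_tw_tH_t$.

The noise part of $U^{(s)}$ involves only the times $s-\tau,\dots,s$. Distinct terms whose lags agree modulo $\tau+1$ are therefore orthogonal. Grouping the terms by residue bounds the second moment of their sum by $(\tau+1)\beta^2v/p\le4\kappa^2m^2v/p$, for each $t$. ∎

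Now use Lemma 5 in place of the summed form of Lemma 4 in Sections A.3 (with $q=1$) and A.4. In (7), replace the middle $C$ by $c\kappa m/\sqrt p$ and the last $C$ by $cm/p$, for a large absolute constant $c$. The conditions $L\eta(\tau+1)\le\frac14$ and $q\ge1-\rho/8$ still hold, and the proofs are otherwise unchanged.

The middle terms of Theorems 1 and 2 then have the network factor $\kappa m/\sqrt{np}\le C_0m/\sqrt p$. The last terms have the factor $m/p=1/\rho$. These are at most the corresponding factors of [1] in all three cases.

## C Two examples

**Initialization.** Take a chain of three workers with no noise, $x^{(0)}=0$, and $f_j(x)=\frac12(x-1)^2+c_jx$, where $(c_1,c_2,c_3)=(\zeta,-2\zeta,\zeta)$. The global objective does not depend on $\zeta$. Suppose the gradients at negative times are replaced by $x^{(0)}=0$. Then $\bar u^{(0)}$ does not depend on $\zeta$, while $\bar u^{(1)}$ depends on it through the term $\frac19(c_1+2c_2+c_3)=-\frac29\zeta$. By (2), $f(\bar x^{(2)})$ is unbounded in $\zeta$ for every fixed $\gamma>0$. A guarantee that ignores heterogeneity therefore fails under this reading.

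**Correlation of delayed noise.** Take two adjacent workers, $x^{(0)}=0$, and $F_j(x,\xi)=\xi x$ with uniform random signs $\xi$. Then $\bar u^{(t)}=\frac14\sum_j(\xi_j^{(t)}+\xi_j^{(t-1)})$ is pure noise. By (2),

$$\mathbb E\big[\bar x^{(1)}\bar u^{(1)}\big]=-\eta\,\mathbb E\big[\bar u^{(0)}\bar u^{(1)}\big]=-\eta/8\ne0.$$

This is why Lemma 3 follows $z^{(t)}$ rather than $\bar x^{(t)}$.
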